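# MINIMISING QUADRATIC FUNCTIONALS OVER CONES WITHOUT THE COPOSITIVE PLUS CONDITION

Claude

*Autonomous unpublished manuscript*

Gowda showed that a quadratic functional bounded below on a finite-dimensional closed convex cone attains its minimum if its operator is copositive plus and a certain projection of the cone is closed. We ask for which cones the second hypothesis alone is enough, and find non-polyhedral examples in every dimension from three on. We give a necessary condition and a sufficient condition which differ only in having $O$ or $o$ in an error bound, and an exact criterion in dimension three. A proper cone of this kind, of dimension at least three, is never smooth or strictly convex, and is polyhedral if it is semialgebraic. The results are applied to symmetric complementarity problems.

## 1. INTRODUCTION

Throughout, $K$ is a closed convex cone in a finite-dimensional real Hilbert space $H$, and $K^*$ is its dual cone. We call $K$ *proper* if it contains no line and has non-empty interior. For a self-adjoint operator $T$ and $q\in H$, put
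$$Q(x)=\langle Tx,x\rangle,\qquad f(x)=Q(x)+\langle q,x\rangle,\qquad M=\operatorname{Ker}T\cap\{q\}^\perp .$$

Suppose that $f$ is bounded below on $K$. If $K$ is polyhedral, $f$ attains its minimum by the Frank–Wolfe theorem [3]. For general $K$, Gowda [4] obtained attainment from two hypotheses:

(P) $x\in K$ and $Q(x)=0$ imply $Tx=0$;

(C) $K+M$ is closed.

(Condition (C) is what his proof uses; see the Remark in Section 2.) He showed by an example that (C) is needed, but did not discuss the need for (P). Yet (P) is very restrictive. When $T$ is invertible, (C) is automatic, while (P) leaves only the coercive case.

Call $K$ a *G-cone* if every $f$ which satisfies (C) and is bounded below on $K$ attains its minimum there. **Which cones are G-cones?**

Earlier work suggests that only the polyhedral cones are. Martínez-Legaz, Noll and Sosa [12, Corollary 6] showed that these are the only convex cones on which every quadratic attains a finite infimum. Gowda and Seidman [5] proved the corresponding statement for Lemke's theorem. The extensions of the Frank–Wolfe theorem by Luo and Zhang [11] and by Lee, Li and Pham [9] allow every quadratic objective, so they cover no further cone. However, the obstruction in [12] is a non-closed projection, and (C) excludes it.

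We show that non-polyhedral G-cones exist in every dimension $N\geqslant3$ (Example 1). On them, in particular, the Frank–Wolfe theorem holds for every invertible $T$. Theorems 1 and 2 locate the class between two error bounds with the same exponent. Theorem 3 determines it in dimension three, and Theorem 4 settles the smooth, strictly convex and semialgebraic proper cones in all dimensions $N\geqslant 3$. For arbitrary cones of dimension four or more, we do not obtain a single necessary and sufficient condition.

## 2. MINIMISING THE FUNCTIONAL UNDER AN ERROR BOUND

The letter $C$ denotes constants which may change from line to line. We use three classical results.

* *Eaves* [2]. If $F$ is a polyhedral cone, $Q\geqslant0$ on $F$, and $\langle q,z\rangle\geqslant0$ whenever $z\in F$ and $Q(z)=0$, then $f$ attains its minimum on $F$.
* *Hoffman* [6]. The distance from a point to the solution set of a consistent finite system of linear inequalities is at most $C$ times the largest violation, with $C$ independent of the right-hand sides.
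* *Mirkil* [13]. A convex cone whose linear images are all closed is polyhedral.

Let $P$ be the orthogonal projection onto $M^\perp$. Then $f=f\circ P$, and (C) says that $P(K)$ is closed. This holds whenever $K\cap M=\{0\}$.

For $n\in K^*\setminus\{0\}$, put $F_n=K\cap\{n\}^\perp$. We consider two conditions on $K$, each required for every such $n$.

**(O)** $F_n$ is polyhedral, and there is a $C$ such that $\operatorname{dist}(x,F_n)^2\leqslant C\langle n,x\rangle\|x\|$ for all $x\in K$.

**(o)** $F_n$ is polyhedral, and for each $\varepsilon>0$ there is a $\delta>0$ such that $\operatorname{dist}(x,F_n)^2\leqslant\varepsilon\langle n,x\rangle\|x\|$ for all $x\in K$ with $\langle n,x\rangle\leqslant\delta\|x\|$.

Estimates of this type occur in the theory of conic error bounds; see [10].

**THEOREM 1.** *Suppose that*

(i) *$K$ satisfies* (o)*, and*

(ii) $K\cap M=\{0\}$.

*Then the following are equivalent:*

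(a) *$f$ is bounded below on $K$;*

(b) *$Q\geqslant0$ on $K$, and $\langle q,z\rangle\geqslant0$ whenever $z\in K$ and $Q(z)=0$;*

(c) *$f$ attains its minimum on $K$.*

PROOF: Clearly (c) implies (a), and restriction to rays shows that (a) implies (b). Assume (b). A zero of $Q$ in $K$ minimises $Q$ over $K$, so
$$z\in K,\ Q(z)=0\quad\Longrightarrow\quad Tz\in K^*. \tag{2.1}$$

Let $\mu=\inf_K f\in[-\infty,0]$, and choose $x_k\in K$ with $0\geqslant f(x_k)\to\mu$. If a subsequence is bounded, we are done. Otherwise we may assume that $t_k=\|x_k\|\to\infty$ and $x_k/t_k\to d\in K$. From $0\leqslant Q(x_k)\leqslant-\langle q,x_k\rangle$ and (b) we obtain $Q(d)=\langle q,d\rangle=0$. By (ii) and (2.1),
$$n:=Td\in K^*\setminus\{0\}.$$
The face $F=F_n$ is polyhedral and contains $d$. By Eaves' theorem, $f$ has a minimum value $\mu_F$ on $F$. We shall prove that $\mu\geqslant\mu_F$.

*Step 1: the zeros of $Q$ in $F$.* If such a zero $z$ lies in the relative interior of a face $G$ of $F$, then $Tz\perp G$ by (2.1). Hence, as in [12, Lemma 3], the zero set is the union of the finitely many polyhedral cones $\{z\in G:Tz\perp G\}$. Its convex hull $W$ is therefore generated by finitely many zeros $z_1,\dots,z_m$.

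Write $W=\{w:\langle a_j,w\rangle\geqslant0,\ j=1,\dots,s\}$. By Eaves' theorem, there is a $c$ such that $Q+\langle a_j,\cdot\rangle\geqslant-c$ on $F$ for all $j$. If $p\in F$ and $\langle a_j,p\rangle<0$, minimising along the ray through $p$ gives $\langle a_j,p\rangle^2\leqslant4cQ(p)$. Hoffman's bound now yields
$$\operatorname{dist}(p,W)^2\leqslant CQ(p)\qquad(p\in F). \tag{2.2}$$

*Step 2: moving $x_k$ into $F$.* Consider the linear system
$$p\in F,\qquad\langle Tz_i,p\rangle\leqslant\langle Tz_i,x_k\rangle\quad(i=1,\dots,m).$$
By (2.1), $p=0$ solves it. The point $x_k$ violates it by at most $C\operatorname{dist}(x_k,F)$. So it has a solution $p_k$ for which $r_k=x_k-p_k$ satisfies $\|r_k\|\leqslant C\operatorname{dist}(x_k,F)$. By construction,
$$\langle Tw,r_k\rangle\geqslant0\qquad(w\in W). \tag{2.3}$$
Put $\sigma_k=t_k\langle n,x_k\rangle=t_k\langle n,r_k\rangle\geqslant0$. Since $\langle n,x_k\rangle/t_k\to0$, condition (o) provides numbers $\varepsilon_k\to0$ with
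$$\|r_k\|^2\leqslant\varepsilon_k\sigma_k. \tag{2.4}$$
In particular, $p_k/t_k\to d$.

*Step 3: comparing values.* For large $k$, the point $p_k-\frac12t_kd$ lies in $F$. Indeed, it satisfies each defining inequality of $F$ that is active at $d$, and it eventually satisfies each of the others. Also $Q(p_k-\frac12t_kd)=Q(p_k)$, because $\langle n,p_k\rangle=Q(d)=0$. By (2.2),
$$p_k=\tfrac12t_kd+w_k+e_k,\qquad w_k\in W,\quad\|e_k\|^2\leqslant CQ(p_k).$$
Using (2.3), we get
$$\begin{aligned}f(x_k)&=f(p_k)+2\langle Tp_k,r_k\rangle+Q(r_k)+\langle q,r_k\rangle\\&\geqslant f(p_k)+\sigma_k-C\|r_k\|Q(p_k)^{1/2}-C\|r_k\|^2-C\|r_k\|.\end{aligned}$$
With this last constant, put $\eta_k=C^2\varepsilon_k$. By (2.4), for large $k$ the three subtracted terms are at most $\frac14\sigma_k+\eta_kQ(p_k)$, $\frac14\sigma_k$ and $\frac14\sigma_k+\eta_k$ respectively. Therefore
$$f(x_k)\geqslant(1-\eta_k)Q(p_k)+\langle q,p_k\rangle-\eta_k=\frac{f((1-\eta_k)p_k)}{1-\eta_k}-\eta_k\geqslant\frac{\mu_F}{1-\eta_k}-\eta_k .$$
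Letting $k\to\infty$ gives $\mu\geqslant\mu_F$. ∎

By a *closed image* of $K$ we mean a closed cone $A(K)\subseteq H'$, where $A:H\to H'$ is linear and surjective. The cone $K$ is one of its own closed images.

**THEOREM 2.** *If every closed image of $K$ satisfies* (o)*, then $K$ is a G-cone. If $K$ is a G-cone, then every closed image of $K$ is a G-cone and satisfies* (O).

PROOF: For the first assertion, apply Theorem 1 to the cone $P(K)$ in $M^\perp$.

Let $K$ be a G-cone and $A(K)$ a closed image. If $f'$ is a functional on $H'$ with associated subspace $M'$, then the subspace associated with $f'\circ A$ is $M=A^{-1}(M')$. Since $K+M=A^{-1}(A(K)+M')$, condition (C) passes from $f'$ to $f'\circ A$. Thus $A(K)$ is a G-cone.

It remains to prove (O) for a G-cone $K$. Let $L=K\cap(-K)$. Then $K\cap L^\perp$ is a closed image of $K$, and (O) for this image implies (O) for $K$. So we may assume that $L=\{0\}$, and choose $m\in H$ with $\langle m,x\rangle>0$ on $K\setminus\{0\}$. Fix $n\in K^*\setminus\{0\}$. We claim that, for every linear map $A$,
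$$x_k\in K,\quad\langle n,x_k\rangle\|x_k\|\to0,\quad Ax_k\to b\quad\Longrightarrow\quad b\in A(F_n). \tag{2.5}$$

To see this, take
$$f(x)=\langle n,x\rangle\langle m,x\rangle+\|Ax-b\|^2-\|b\|^2 .$$
If $x\in K\setminus\{0\}$ and $Q(x)=0$, then $\langle n,x\rangle=0$ and $Ax=0$, so that $Tx=\frac12\langle m,x\rangle n\neq0$. Hence $K\cap M=\{0\}$ and (C) holds. The infimum of $f$ is $-\|b\|^2$, and a point $x$ attaining it satisfies $x\in F_n$ and $Ax=b$. This proves (2.5).

Taking $x_k\in F_n$ in (2.5) shows that all linear images of $F_n$ are closed. By Mirkil's theorem, $F_n$ is defined by finitely many inequalities $\langle a_j,x\rangle\geqslant0$.

If the estimate in (O) fails, scaling gives $x_k\in K$ with $\operatorname{dist}(x_k,F_n)=1$ and $\langle n,x_k\rangle\|x_k\|\to0$. By Hoffman's bound, along a subsequence we have $-\|a_j\|\leqslant\langle a_j,x_k\rangle\leqslant-c$ for a fixed $j$ and some $c>0$. A further subsequence contradicts (2.5) with $A=\langle a_j,\cdot\rangle$. ∎

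**Example 1.** Let $N\geqslant3$, and write points of $\mathbb R^N$ as $(x,y,z)\in\mathbb R\times\mathbb R^{N-2}\times\mathbb R$. Define $g$ on $[0,1]$ by $g(0)=0$, $g(4^{-j})=8^{-j}$ for $j\geqslant0$, and linear interpolation. Then $g$ is convex and increasing, $g(t)\geqslant t^{3/2}$, and $g(t)=o(t)$ at $0$. Let $K$ be the cone generated by
$$B=\{(x,y,1):\|y\|_1\leqslant1,\ g(\|y\|_1)\leqslant x\leqslant1\}.$$
It is proper, and it is not polyhedral because $g$ has infinitely many corners. *We show that $K$ satisfies* (o) *and is a G-cone.*

Put $d=(0,0,1)$. For $0<\eta<1$, the cone $K_\eta=K\cap\{x\geqslant\eta z\}$ is polyhedral. Since $g(t)=o(t)$, we also have
$$K+\mathbb Rd=\{x>0\}\cup\mathbb Rd. \tag{2.6}$$

Let $n\in K^*\setminus\{0\}$. If $\langle n,d\rangle=0$, then $n$ is a positive multiple of $(1,0,0)$ by (2.6), and $F_n=\mathbb R_+d$. On $B$, the squared distance to $F_n$ is at most $x^2+x^{4/3}=o(x)$, as required.

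If $\langle n,d\rangle>0$, there are $\delta,\eta>0$ such that every $v\in K$ with $\langle n,v\rangle\leqslant\delta\|v\|$ lies in $K_\eta$, because points of $B$ with small $x$ are close to $d$. Then $F_n$ is a face of $K_\eta$, and Hoffman's bound gives $\operatorname{dist}(v,F_n)\leqslant C\langle n,v\rangle$ on $K_\eta$. Thus (o) holds.

Now let $f$ be bounded below on $K$ and satisfy (C). If $K\cap M=\{0\}$, Theorem 1 applies. If $M$ contains a point $u\in K$ with positive first coordinate, then $K+\mathbb Ru=K_\eta+\mathbb Ru$ for small $\eta$, so $K+M$ is polyhedral. In the remaining case $d\in M$, and by (2.6) the closed cone $K+M$ is a half-space or $\mathbb R^N$. In both of these cases the Frank–Wolfe theorem applies to $K+M$, on which $f$ takes the same values as on $K$.

**Remark.** In [4, Theorem 1], the closedness hypothesis is stated for $(T+q\otimes q)(K)$, where $(q\otimes q)x=\langle q,x\rangle q$. This is equivalent to (C) when $\operatorname{Ker}(T+q\otimes q)=M$, for instance when $T$ is positive semidefinite. In general the kernel can be larger, and the hypothesis must be replaced by (C). Indeed, take
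$$K=\{(x,y,z):y\leqslant0,\ x+2y\geqslant0,\ z\geqslant0,\ (x+2y)z\geqslant x^2\},\qquad f=x^2-y^2+y .$$
Since $x\geqslant2|y|$ on $K$, condition (P) holds. The image $(T+q\otimes q)(K)$ is a closed half-line. We have $f\geqslant3y^2+y\geqslant-\frac1{12}$, and this bound is approached as $x\downarrow\frac13$ with $y=-\frac16$ and $z$ large. It is not attained, since $x+2y=0$ forces $x=0$.

## 3. THE THREE-DIMENSIONAL CASE AND ITS CONSEQUENCES

Closed convex cones in $\mathbb R^3$ that are not proper are polyhedral. So let $K\subset\mathbb R^3$ be generated by a plane convex body $B$, lying in a plane that misses the origin.

A *side* of $B$ is a boundary point $d$ together with one of the two directions of travel along the boundary. A *chart* of this side is a system of affine coordinates $(x,y)$ in the plane of $B$, with origin $d$, such that the side corresponds to $y>0$ and, near $d$,
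$$B=\{x\geqslant\varphi(y)\},\qquad\varphi\text{ finite and convex},\qquad\varphi(0)=\varphi'_+(0)=0 .$$
Every side has a chart: take the $y$-axis along the half-tangent and the $x$-axis through an interior point. Note that $x\geqslant0$ on $B$. A chart extends to linear coordinates $(x,y,z)$ in which $B$ lies in the plane $z=1$.

Put $\kappa=\liminf_{y\downarrow0}\varphi(y)/y^2$. We call the chart *osculating* if $\kappa<\infty$ and, for some $C$ and all small $y>0$,
$$\varphi(y)>0\qquad\text{and}\qquad\varphi(y)\geqslant\kappa y^2-Cy^3. \tag{3.1}$$

**THEOREM 3.** *For a proper cone $K\subset\mathbb R^3$ with base $B$, the following are equivalent:*

(a) *$K$ is a G-cone;*

(b) *every $f$ with invertible $T$ which is bounded below on $K$ attains its minimum there;*

(c) *no chart of $B$ is osculating;*

(d) *every side of $B$ has a chart which is not osculating.*

PROOF: The implications (a)⇒(b) and (c)⇒(d) are immediate.

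(b)⇒(c). Suppose that a chart is osculating. We first show that, for large $a$,
$$R:=xz+axy-\kappa y^2>0\quad\text{on }K\cap\{y>0\}.$$
It is enough to work on $B$. For a suitable $a\geqslant0$ and all $y$ in some interval $(0,\delta)$, (3.1) gives $x(1+ay)\geqslant\varphi(y)(1+ay)>\kappa y^2$. On the compact set $B\cap\{y\geqslant\delta\}$ we have $x>0$ by convexity and (3.1). So increasing $a$ makes $R$ positive there as well.

Put $\lambda=\kappa+1$ and
$$f=xz+(y+\tfrac12ax)^2-2\lambda y=R+\tfrac14a^2x^2+\lambda(y-1)^2-\lambda .$$
The quadratic part is nondegenerate. On $K$, the first expression gives $f\geqslant0$ where $y\leqslant0$, and the second gives $f>-\lambda$ where $y>0$. Choose $y_k\downarrow0$ with $\varphi(y_k)/y_k^2\to\kappa$. At the points $y_k^{-1}(\varphi(y_k),y_k,1)$ of $K$, the values of $f$ tend to $-\lambda$. Hence (b) fails.

(d)⇒(a). Suppose that $f$ satisfies (C) and has a finite infimum $\mu$ which is not attained. Then $\mu<0$. Also $M=\{0\}$, since otherwise $P(K)$ would be a closed convex cone of dimension at most two, and so polyhedral.

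Take a minimising sequence with negative values, and rescale its terms to points $u_k\in B$. We may assume that $u_k\to d$. As in the proof of Theorem 1, $Q(d)=\langle q,d\rangle=0$ and $n=Td\in K^*\setminus\{0\}$.

Put $\ell=-\langle q,\cdot\rangle$, so that $\ell(u_k)>0$. If $u\in K$ and $\ell(u)>0$, then $Q(u)>0$, and the minimum of $f$ on the ray through $u$ is $-\ell(u)^2/(4Q(u))$. These minima exceed $\mu$, and they tend to $\mu$ along $u_k$. Thus $R=Q-\ell^2/(4|\mu|)$ satisfies
$$R>0\ \text{ on }B\cap\{\ell>0\},\qquad R(u_k)=o(\ell(u_k)^2). \tag{3.2}$$

Since $R(u_k)=2\langle n,u_k-d\rangle+R(u_k-d)$, we get $\langle n,u_k-d\rangle=O(\|u_k-d\|^2)$. Along a subsequence, the directions of $u_k-d$ therefore converge to a direction in the supporting line $\langle n,\cdot\rangle=0$. This direction is the half-tangent of a side at $d$. We show that every chart of that side is osculating.

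In such a chart, after multiplying $R$ by a positive constant, we have on $z=1$
$$R=x+\alpha y^2+\beta xy+\gamma x^2,\qquad\ell=\ell_1x+\ell_2y .$$
For large $k$, the coordinates of $u_k$ satisfy $y_k>0$ and $\varphi(y_k)\leqslant x_k=O(y_k^2)$. By (3.2), $x_k/y_k^2\to-\alpha$, so $\kappa\leqslant-\alpha$.

Since $\ell(u_k)>0$, either $\ell_2>0$ or $\ell_2=0<\ell_1$. In both cases, for small $y>0$ the point $(\varphi(y),y)$ lies in the closure of $B\cap\{\ell>0\}$. Hence
$$\varphi(y)\,(1+\beta y+\gamma\varphi(y))\geqslant-\alpha y^2 .$$
It follows that $\kappa=-\alpha$ and $\varphi(y)\geqslant\kappa y^2-Cy^3$.

Finally, suppose that $\varphi$ vanishes on an interval $[0,\delta]$. Then $\alpha=0$, so $R(0,y)=0$, and (3.2) forces $\ell_2=0$. But then $x_k>0$, and $R(u_k)=x_k(1+o(1))$ is not $o(x_k^2)$, contrary to (3.2). So (3.1) holds, and (d) fails. ∎

The next example shows that neither error bound condition in Theorem 2 characterises G-cones.

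**Example 2.** The circular cone $\{x,z\geqslant0,\ 2xz\geqslant y^2\}$ satisfies (O), by rotational symmetry and the inequality $x^2+y^2\leqslant x(x+2z)$. Its closed images are isomorphic to it or polyhedral, so they satisfy (O) too. By Theorem 3, it is not a G-cone.

For $p>2$, the function $h(y)=y^2-|y|^p$ is strictly convex on $[-\frac18,\frac18]$. Let $B_p$ be the closed convex hull of the points $(h(y),y,1)$ with $y=\pm2^{-j}$, $j\geqslant3$. All its sides are straight, except the two at $(0,0,1)$. For these, $\varphi\geqslant h$ with equality at the nodes. So $\kappa=1$, and (3.1) holds exactly when $p\geqslant3$. Therefore *the cone over $B_p$ is a G-cone if and only if $p<3$*. It never satisfies (o), since $y^2\geqslant x$ at the nodes.

We return to arbitrary dimension. A proper cone is called *smooth* or *strictly convex* if a compact base of it has that property.

**THEOREM 4.** *Let $K$ be a proper G-cone of dimension at least three. Then $K$ is neither smooth nor strictly convex. If $K$ is semialgebraic, it is polyhedral.*

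For a convex function $\psi$ on a neighbourhood of $[a,b]$, and $s\in[a,b]$, put
$$\varphi_s^\pm(y)=\psi(s\pm y)-\psi(s)\mp\psi'_\pm(s)\,y .$$
If the graph of $\psi$ is a boundary arc of a plane convex body lying above it, these are the functions of two charts at $(s,\psi(s))$. The next proof adapts the bisection in Kneser's proof of the four-vertex theorem [8] to curves with no assumed differentiability.

**LEMMA.** *If $\psi$ is strictly convex, there are $s\in[a,b]$, a sign and a number $\lambda\geqslant0$ such that $\varphi_s^\pm(y)\geqslant\lambda y^2$ for small $y>0$ and $\liminf_{y\downarrow0}\varphi_s^\pm(y)/y^2=\lambda$.*

PROOF OF THE LEMMA: Put $\psi_\lambda(t)=\psi(t)-\lambda t^2$. Let $\hat\psi_\lambda$ be its greatest convex minorant on $[a,b]$, and let $Z_\lambda$ be the closed set on which the two agree. It contains $a$ and $b$. In terms of second divided differences, $s\in Z_\lambda$ if and only if $\psi[u,s,v]\geqslant\lambda$ whenever $a\leqslant u<s<v\leqslant b$. So $Z_\lambda$ decreases as $\lambda$ increases.

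Call the components of $[a,b]\setminus Z_\lambda$ the *gaps* of $Z_\lambda$. On a gap, $\psi_\lambda$ lies strictly above its chord. We need two observations. First, since $\psi'_-(s)\leqslant\psi'_+(s)$,
$$\psi[s-y',s,s+y]\geqslant\frac{\varphi_s^+(y)/y+\varphi_s^-(y')/y'}{y+y'}\geqslant\min\Big\{\frac{\varphi_s^+(y)}{y^2},\frac{\varphi_s^-(y')}{y'^2}\Big\}. \tag{3.3}$$
Secondly, if points of $Z_\lambda$ accumulate at $s$ from the right, then $\psi_\lambda$ and $\hat\psi_\lambda$ have the same right tangent at $s$. Since $\hat\psi_\lambda$ lies above this tangent,
$$\varphi_s^+(y)\geqslant\lambda y^2\qquad(0\leqslant y\leqslant b-s). \tag{3.4}$$
The corresponding statement holds on the left.

Choose $\lambda_0$ so large that $Z_{\lambda_0}$ has a gap $J_0$. Given a gap $J_k$ of $Z_{\lambda_k}$, let $s_k$ be its midpoint and put
$$\lambda_{k+1}=\inf\{\psi[u,s_k,v]:a\leqslant u<s_k<v\leqslant b\}\in[0,\lambda_k).$$
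The set $Z_{\lambda_{k+1}}$ contains $s_k$ and both ends of $J_k$. Unless it contains all of $J_k$, it has a gap $J_{k+1}\subset J_k$ of at most half the length, and we continue.

*Case 1: the process stops.* Then $J_k\subset Z_\lambda$ for some $k$, with $\lambda=\lambda_{k+1}$. At $s=s_k$, (3.4) holds for both signs. By (3.3) and the definition of $\lambda$, for one sign, say $+$, the infimum of $\varphi_s^+(y)/y^2$ over $(0,b-s]$ is $\lambda$.

If this infimum is approached as $y\downarrow0$, we are done. Otherwise it is attained at some $y_0>0$. The convex function $\hat\psi_\lambda$ lies between $\psi_\lambda$ and its right tangent at $s$, so it equals that tangent on $[s,s+y_0]$. As $\psi_\lambda=\hat\psi_\lambda$ near $s$, we get $\varphi_s^+(y)=\lambda y^2$ for small $y$.

*Case 2: the process does not stop.* Then $\lambda_k$ decreases to some $\lambda$, and the closures of the gaps $J_k=(u_k,v_k)$ shrink to a point $s$. All the points $u_k,v_k$ belong to $Z_\lambda$.

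If $u_k<s<v_k$ for all $k$, then (3.4) holds for both signs, and the conclusion follows from (3.3) and $\psi[u_k,s,v_k]<\lambda_k$. Otherwise, by symmetry, we may suppose that $s=u_k$ for all large $k$. Then (3.4) holds. Since $\psi_{\lambda_k}$ lies above its chord on $J_k$, we also have $\varphi_s^+(v_k-s)\leqslant\lambda_k(v_k-s)^2$, and the conclusion follows again. ∎

PROOF OF THEOREM 4: The cone over a plane projection of a base of $K$ is a closed image of $K$, and hence a G-cone. Smoothness, strict convexity and semialgebraicity all pass to projections. Moreover, by a theorem of Klee [7], a compact convex set whose plane projections are all polygons is a polytope. By Theorem 3, it is therefore enough to find an osculating chart of a plane convex body $B$ in each of the following cases.

*Case 1: $B$ is semialgebraic and not a polygon.* Its boundary consists of finitely many points and analytic arcs, one of which has a point of positive curvature. Taylor's formula gives (3.1) there.

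*Case 2: the boundary of $B$ contains a strictly convex arc.* Apply the Lemma. Strict convexity gives $\varphi_s^\pm(y)>0$ for $y>0$.

*Case 3: $B$ is smooth.* By Case 2, we may assume that every boundary arc contains a segment. Choose an arc which is the graph of a non-affine convex $C^1$ function $\psi$. Let $E$ be the set of points of $(a,b)$ having no neighbourhood on which $\psi'$ is constant. It is non-empty and closed in $(a,b)$. It has no isolated point, because $\psi'$ is continuous.

Let $E_0$ consist of those points of $E$ that are left ends of intervals on which $\psi$ is affine. This set is countable. It is dense in $E$, because such an interval lies between any two points of $E$. The sets
$$U_j=\{s\in E:\varphi_s^+(y)<y^2/j\ \text{ for some }y\text{ with }0<y<\min(1/j,\,b-s)\}$$
are open in $E$ and contain $E_0$. By Baire's theorem, there is an $s\in\bigcap_jU_j\setminus E_0$. For this point, $\varphi_s^+(y)>0$ for $y>0$, and $\kappa=0$. So the chart is osculating. ∎

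## 4. AN APPLICATION TO COMPLEMENTARITY PROBLEMS

The problem $GLCP(T,K,q)$ asks for an $x\in K$ with $Tx+q\in K^*$ and $\langle Tx+q,x\rangle=0$. The existence theorem in [4] assumes that $T$ is copositive plus, that is, $Q\geqslant0$ on $K$ and (P) holds. On the non-negative orthant, copositivity and a sign condition on $q$ are known to suffice [1, Theorem 3.8.6]. Theorem 1 carries the self-adjoint case with $K\cap M=\{0\}$ over to cones satisfying (o).

**THEOREM 5.** *Suppose that*

(i) *$K$ satisfies* (o)*,*

(ii) *$T$ is self-adjoint and $Q\geqslant0$ on $K$, and*

(iii) *$K\cap M=\{0\}$ (for instance, $T$ is invertible).*

*If $\langle q,z\rangle\geqslant0$ for every $z\in K$ with $Q(z)=0$, then $GLCP(T,K,q)$ has a solution.*

PROOF: By Theorem 1, $Q+2\langle q,\cdot\rangle$ has a minimiser $x$ on $K$. As in [4], the first-order condition gives $\langle Tx+q,v-x\rangle\geqslant0$ for all $v\in K$. The choices $v=0$ and $v=2x$ give $\langle Tx+q,x\rangle=0$, and then $Tx+q\in K^*$. ∎

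For example, on the cone of Example 1, the nondegenerate form $Q=xz-\|y\|^2$ is non-negative and vanishes at $d$. It satisfies (ii) and (iii), but not (P).

**Remark.** In Theorem 5, (o) cannot be weakened to (O). On the self-dual circular cone of Example 2, take the invertible operator $T(x,y,z)=(x+z,-y,x)$ and $q=(0,-1,0)$. Then $Q=x^2+(2xz-y^2)$ is non-negative on $K$, and its zeros in $K$ lie on the $z$-axis, which is orthogonal to $q$.

Suppose that $v=(x,y,z)$ is a solution. If $x=0$, then $y=0$ and $Tv+q=(z,-1,0)\notin K^*$. If $x>0$, complementarity forces $(x+z,-y-1,x)=\tau(z,-y,x)$ for some $\tau$. The third coordinate gives $\tau=1$, and the first then gives $x=0$. So there is no solution.
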